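# THE PRICE OF CONVEXITY FOR MULTIVARIATE RISK INDICATORS: SHARP WORST-CASE BOUNDS ON THE RUIN PROBABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capital $u$ is shared among $d$ business lines by minimizing a convex expected loss. We compare the resulting finite-horizon ruin probability with the least one achievable with capital $cu$, $0<c\le1$, in the worst case over laws and minimizers. If auxiliary variables are allowed and the allocation depends continuously on the minimizer, the infimum of this ratio is exactly $1/(1-\theta)$. Here $\theta$ is the largest value below $c$ of a zero-sum game with payoffs $0$ or $1$ in which the minimizing player has $d$ strategies. Without continuity, $1/(1-c)$ remains a lower bound as $d\to\infty$ for indicators of at most $d^{2-\gamma}$ variables, $\gamma>0$. Over $n$ periods, the indicator of Cénac, Maume-Deschamps and Prieur has ratio at least $1+n(d-1)$ for every $c$, with equality for the penalty $g(x)=-x$. A logarithmic indicator comes within a factor $2$ of $1/(1-\theta)$ for all $c$ at once.

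*Key words and phrases.* Capital allocation, ruin probability, convex indicators, lower bounds, fractional coverings.

## 1. Introduction

An insurer that has fixed its solvency capital $u>0$ still has to divide it among its $d\ge2$ lines of business. Write $[d]=\{1,\dots,d\}$, $v(S)=\sum_{k\in S}v_k$, $|v|=v([d])$ and
$$\mathcal U_s=\{v\in\mathbb R_+^d:\ |v|=s\}.$$
Let $Y_i^k$ be the cumulative gain of line $k$ at date $i\le n$, and put
$$\mathcal Y=(Y_i^k),\qquad Z_i=\sum_kY_i^k,\qquad M_k=\max(0,-Y^k_1,\dots,-Y^k_n).$$
The ruin probability of an allocation, and its least value for a capital $s$, are
$$R(v)=\mathbb P(\exists k:\ M_k>v_k),\qquad R^\star(s)=\min_{w\in\mathcal U_s}R(w).$$

Since $R$ is not convex, Cénac, Maume-Deschamps and Prieur [1] minimize instead
$$I(v)=\sum_{k=1}^d\sum_{i=1}^n\mathbb E\Big(g_k(v_k+Y_i^k)\,\mathbf 1_{\{v_k+Y_i^k<0\}}\mathbf 1_{\{Z_i>-u\}}\Big),\qquad v\in\mathcal U_u.\tag{1.1}$$
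Each penalty $g_k$ is convex and differentiable, with $g_k(0)=0$ and $xg_k(x)\le0$. They show that $I$ is convex. They also prove, under regularity and moment conditions, that a stochastic mirror algorithm finds the minimizer of a convex expectation on a compact convex set. The algorithm would therefore serve for many other indicators. We ask how well the best of them can control the ruin probability.

We measure this by the worst-case ratio $R(v)/R^\star(cu)$, where $v\in\mathcal U_u$ is the allocation given by the indicator. Taking $c<1$ asks whether a surplus of capital makes up for the use of a convex criterion. When $v$ depends continuously on the minimizer, we determine the best ratio for every $d$, $n$ and $c$ (Theorem 3.1). It is a step function of $c$, which equals $d$ at $c=1$ and tends to $1/(1-c)$ as $d\to\infty$. Dropping continuity does not improve this limit with $d^{2-\gamma}$ variables (Theorem 4.1). It follows that (1.1) with $g_k(x)=-x$ is optimal for $n=1$ and $c=1$, but is off by a factor of order $nd$ for fixed $c<1$.

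Optimality conditions for (1.1) are given in [9], and a convex indicator based on the worst line is studied in [6]. The closest quantitative results concern chance-constrained covering problems. Xie and Ahmed [14] rescale a convex relaxation and obtain what is, in our normalization, the factor $1/(1-c)$ for a value of $c$ chosen in advance. They also give a complexity-theoretic inapproximability result. Jiang and Xie [5] give a tight analysis of one hinge-loss approximation. Lower bounds valid for all convex losses are known in learning theory [12, 3], where they concern the dimension needed for exact consistency. The loss caused by requiring continuous solutions has been studied for geometric problems [10]. To our knowledge, neither the exact ratio nor the optimality of $1/(1-c)$ among convex indicators was known. Our lower bounds use no complexity assumption.

Section 2 defines the class of indicators and the games involved. Section 3 computes the best ratio, and Section 4 treats discontinuous rules. Section 5 evaluates explicit indicators and gives a sequential algorithm.

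## 2. Convex schemes and covering games

### 2.1. Convex schemes

Let $\mathcal P$ be the set of laws on $\mathbb R^{d\times n}$ with a compactly supported $C^\infty$ density. We write $R_P$ and $R^\star_P$ when the law of $\mathcal Y$ has to be specified. For $P\in\mathcal P$, the function $R_P$ is continuous on $\mathbb R_+^d$ and nonincreasing in each coordinate.

**Definition 1.** A *convex scheme* consists of

1. a nonempty compact convex metrizable subset $C$ of a Hausdorff locally convex space;
2. a function $\mathcal J:C\times\mathbb R^{d\times n}\to\mathbb R$ such that, for each $P\in\mathcal P$, the indicator $J_P(x)=\mathbb E_P\,\mathcal J(x,\mathcal Y)$ is finite, continuous and convex on $C$;
3. a continuous map $h:C\to\mathcal U_u$.

Its *ratio* $\rho_c$ is the infimum of the numbers $b\ge0$ such that
$$R_P(h(x))\le b\,R^\star_P(cu)\quad\text{for all }P\in\mathcal P\text{ and all }x\in\operatorname{argmin}J_P,$$
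with $\inf\emptyset=\infty$.

An indicator on $\mathcal U_u$, such as (1.1), is the case $C=\mathcal U_u$, $h=\mathrm{id}$. A scheme may depend on $d,n,u$ and $c$.

For $T\subsetneq[d]$ and $0\le a<b$, fix a law $P(T,a,b)\in\mathcal P$ under which, at all dates,
$$a<-Y_i^k<b\quad(k\in T),\qquad Y_i^k>db\quad(k\notin T).$$
Then $M_k\in(a,b)$ for $k\in T$, and $M_k=0$ otherwise. Also $Z_i>0$, so the company as a whole stays solvent.

### 2.2. Covering games

Let $\mathcal F$ be a nonempty family of subsets of $[d]$. One player chooses a line $k$, the other chooses $S\in\mathcal F$, and the payoff is $\mathbf 1_{\{k\in S\}}$. By the minimax theorem, the value is
$$\operatorname{val}(\mathcal F)=\min_\pi\max_{S\in\mathcal F}\pi(S)=\max_q\min_k q\{S: k\in S\},\tag{2.1}$$
where $\pi$ and $q$ are probabilities on $[d]$ and $\mathcal F$. This is the reciprocal of the fractional covering number of $[d]$ by $\mathcal F$.

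**Definition 2.** Let $V_d$ be the finite set of all these values, and put
$$\theta_d(c)=\max\{t\in V_d:\ t<c\},\qquad 0<c\le1.$$

For $1\le l\le d$ and $0\le j\le l$, the family $\{S:\#(S\cap[l])\le j\}$ has value $j/l$. If $[d]\in\mathcal F$ the value is $1$, and otherwise the uniform $\pi$ shows that it is at most $1-1/d$. Hence
$$c-\frac1d\le\theta_d(c)<c,\qquad\text{and}\qquad\theta_d(c)=1-\frac1d\ \text{ if }c>1-\frac1d.\tag{2.2}$$
Denominators larger than $d$ also occur. The family $\{1\},\{2,3\},\{2,4\},\{3,4\}$ has value $2/5$, with $\pi=q=(2,1,1,1)/5$.

**Lemma 2.1.** *Let $\theta\in V_d$. There are a probability $\pi$ on $[d]$ and a probability $q$ on the subsets of $[d]$ such that $\pi(S)=\theta$ whenever $q(S)>0$, and $q\{S:k\in S\}=\theta\,\mathbf 1_{\{\pi_k>0\}}$ for all $k$.*

*Proof.* Take optimal strategies in a game of value $\theta$. Then
$$\theta\le\sum_k\pi_k\,q\{S:k\in S\}=\sum_Sq(S)\pi(S)\le\theta.$$
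Thus $\pi(S)=\theta$ if $q(S)>0$, and $q\{S:k\in S\}=\theta$ if $\pi_k>0$. Now replace each $S$ by its intersection with the support of $\pi$. □

**Lemma 2.2.** *Let $\theta<\theta^+$ be consecutive elements of $V_d$. Let $\mu$ be a probability on $\{w\in\mathbb R_+^d:|w|\le\theta^+u\}$. If $z\in\mathbb R_+^d$ satisfies $\mu(w_k\ge z_k)>\theta$ for all $k$, then $|z|\le u$.*

*Proof.* Assume $z\ne0$ and let $\mathcal F=\{S:z(S)\le\theta^+u\}$. Under $\mu$, the random set $\{k:w_k\ge z_k\}$ belongs to $\mathcal F$ and contains each line with probability greater than $\theta$. So $\operatorname{val}(\mathcal F)>\theta$, which forces $\operatorname{val}(\mathcal F)\ge\theta^+$. Taking $\pi=z/|z|$ in (2.1) gives $\theta^+\le\theta^+u/|z|$. □

## 3. The best ratio of a convex scheme

**Theorem 3.1.** *For all $d\ge2$, $n\ge1$ and $0<c\le1$, the infimum of $\rho_c$ over all convex schemes is*
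$$\frac1{1-\theta_d(c)}.$$
*More precisely, for every convex scheme there are $P\in\mathcal P$ and a minimizer $x$ of $J_P$ such that*
$$R_P(h(x))=1,\qquad R_P^\star(cu)\le1-\theta_d(c).\tag{3.1}$$
*If $c\notin V_d$, the infimum is the same over schemes with $C$ finite-dimensional.*

**Remark 1.** If $J_P$ satisfies the hypotheses of the almost sure convergence theorem [1, Theorem 4.1], its minimizer is unique. The mirror algorithm then converges to the point $x$ of (3.1).

**Remark 2.** Listing the maximal sets of $\mathcal F$ gives $V_3=\{0,\frac13,\frac12,\frac23,1\}$. For three lines the theorem reads as follows.

| $c$ | $(0,\frac13]$ | $(\frac13,\frac12]$ | $(\frac12,\frac23]$ | $(\frac23,1]$ |
|---|---|---|---|---|
| best ratio | $1$ | $3/2$ | $2$ | $3$ |

The lower bound rests on a classical fixed point theorem.

**Theorem** (Kakutani–Fan–Glicksberg, see [4]). *Let $C$ be a nonempty compact convex subset of a Hausdorff locally convex space. A correspondence from $C$ to $C$ with closed graph and nonempty convex values has a fixed point.*

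*Proof of Theorem 3.1.* Write $\theta=\theta_d(c)$.

*Lower bound.* We attach to each allocation a law under which it falls just short. Take $\pi,q$ from Lemma 2.1, and $\delta>0$ with $\theta u+3d\delta\le cu$. The functions
$$\varphi_j(t)=(1-|t/\delta-j|)_+,\qquad 0\le j\le\lceil u/\delta\rceil,$$
sum to $1$ on $[0,u]$. For $v\in\mathcal U_u$ define
$$P_v=\sum_{k,j}\pi_k\,\varphi_j(v_k)\,P\big(\{k\},(j+1)\delta,(j+2)\delta\big)\in\mathcal P.$$
Under $P_v$ exactly one line has a loss, and it is line $k$ with probability $\pi_k$. Since $\varphi_j(v_k)>0$ implies $|v_k-j\delta|<\delta$, this loss satisfies
$$v_k<M_k<v_k+3\delta.$$
In particular $R_{P_v}(v)=1$.

By Lemma 2.1, $\sum_Sq(S)v(S)\le\theta u$. So some $S$ with $q(S)>0$ has $v(S)\le\theta u$. Give $w_k=v_k+3\delta$ to the lines of $S$ and nothing to the others. Then $|w|\le cu$, and
$$R^\star_{P_v}(cu)\le R_{P_v}(w)=1-\pi(S)=1-\theta.$$

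It remains to find $v$ which the scheme returns for the law $P_v$. The function $(x,x')\mapsto J_{P_{h(x)}}(x')$ is a finite sum of products of a continuous function of $x$ and a continuous function of $x'$. It is thus jointly continuous, and it is convex in $x'$. Therefore
$$x\mapsto\operatorname{argmin}J_{P_{h(x)}}$$
has closed graph and nonempty convex values. A fixed point $x$, with $P=P_{h(x)}$, satisfies (3.1).

*Upper bound.* Let $\theta^+$ be the successor of $\theta$ in $V_d$, so that $c\le\theta^+\le1$. If $c=\theta^+$, put $W=\mathcal U_{cu}$. Otherwise put $\delta=(\theta^+-c)u/d$ and take the finite set
$$W=\{w\in(\delta\mathbb Z_+)^d:\ |w|\le\theta^+u\}.$$
In both cases each point of $\mathcal U_{cu}$ is dominated coordinatewise by a point of $W$.

Let $C$ be the set of probabilities on $W$, with the weak topology, and let
$$\mathcal J(\mu,y)=\mu\{w:\ \exists k,\ M_k(y)>w_k\}.\tag{3.2}$$
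Then $J_P(\mu)=\int R_P\,d\mu$ is continuous and affine, and $\min J_P\le R_P^\star(cu)$.

Fix $0<\varepsilon<1-\theta$ and define the smoothed quantiles
$$a_k(\mu)=\int_0^u\min\Big(1,\frac{(\mu(w_k>t)-\theta)_+}{\varepsilon}\Big)\,dt.$$
If $\mu_j\to\mu$, then $\mu_j(w_k>t)\to\mu(w_k>t)$ for all but countably many $t$. So $a_k$ is continuous. Moreover
$$a_k(\mu)\le\sup\{t\ge0:\ \mu(w_k\ge t)>\theta\},$$
and Lemma 2.2 gives $\sum_ka_k(\mu)\le u$. Hence
$$h_k(\mu)=a_k(\mu)+\frac1d\Big(u-\sum_la_l(\mu)\Big)$$
defines a continuous map from $C$ to $\mathcal U_u$.

Suppose that $M_k(y)>h_k(\mu)$ for some $k$. Then $\mu(w_k\ge M_k(y))<\theta+\varepsilon$. Otherwise we would have $M_k(y)\le u$, the integrand would equal $1$ on $[0,M_k(y))$, and $a_k(\mu)\ge M_k(y)$. Consequently $\mathcal J(\mu,y)\ge1-\theta-\varepsilon$ whenever $y$ ruins $h(\mu)$. Taking expectations at a minimizer $\mu$,
$$(1-\theta-\varepsilon)R_P(h(\mu))\le J_P(\mu)\le R_P^\star(cu).$$
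Since $\varepsilon$ is arbitrarily small, the proof is complete. □

**Remark 3.** The lower bound on the ratio persists for independent lines and small ruin probabilities. Modify $P_v$ so that each line $k$, independently, suffers the above loss with probability $1-e^{-\lambda\pi_k}$ and makes gains otherwise. This is again a finite mixture of fixed laws, with weights continuous in $v$. The same proof gives a ratio of at least $(1-e^{-\lambda})/(1-e^{-\lambda(1-\theta)})$, which tends to $1/(1-\theta)$ as $\lambda\to0$.

## 4. A lower bound without continuity

Theorem 3.1 uses the continuity of $h$ and judges a scheme by its worst minimizer. We now let the allocation be an arbitrary function of the whole set of minimizers. This allows any fixed rule for breaking ties and for rounding.

**Theorem 4.1.** *Let $0<c\le1$ and $\gamma,\varepsilon\in(0,1)$. There is $d_0=d_0(c,\gamma,\varepsilon)$ such that the following holds for $d\ge d_0$ and $n\ge1$. Let $C$ and $\mathcal J$ satisfy (1) and (2) of Definition 1, with $C\subset\mathbb R^m$ and $m\le d^{2-\gamma}$. Let $H$ be any map from the subsets of $C$ to $\mathcal U_u$. Then some $P\in\mathcal P$ satisfies*
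$$R_P\big(H(\operatorname{argmin}J_P)\big)\ge1-\varepsilon,\qquad R_P^\star(cu)\le1-c+\varepsilon.$$

**Remark 4.** Some bound on $m$ is necessary. For $c<1$, use (3.2) on the grid of mesh $(1-c)u/d$ in $\{|w|\le u\}$. Let $H$ pick a vertex of the minimizing face and distribute any unused capital. The ruin probability is then at most $R^\star(cu)$, with $m$ exponential in $d$. We do not know whether the exponent $2$ in the theorem is optimal.

The proof hides a good allocation in a law without changing the set of minimizers. Let $\nu$ be the uniform probability on a finite set $\Omega$. We write $\mathbb E_\nu$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the mean, scalar product and norm in $L^2(\nu)$. The first lemma is a form of the subgradient argument of [12, 3].

**Lemma 4.2.** *Let $F_T$, $T\in\Omega$, be continuous convex functions on a nonempty compact convex set $C\subset\mathbb R^m$. There is $\zeta:\Omega\to\mathbb R^m$ with $\mathbb E_\nu\zeta=0$ such that, for every $q:\Omega\to(0,\infty)$ with $\mathbb E_\nu(q\zeta)=0$,*
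$$\operatorname{argmin}\sum_Tq(T)F_T=\operatorname{argmin}\sum_TF_T.$$

*Proof.* Extend each $F_T$ by $+\infty$ outside $C$, and let $x_0$ minimize their sum. For proper convex functions whose domains share a relative interior point, the subdifferential of the sum is the sum of the subdifferentials [13, Theorem 23.8]. So there are $\zeta(T)\in\partial F_T(x_0)$ with sum zero. For $q$ as in the statement,
$$\sum_Tq(T)\big(F_T(x)-F_T(x_0)\big)=\sum_Tq(T)\big[F_T(x)-F_T(x_0)-\zeta(T)\cdot(x-x_0)\big].$$
Each bracket is nonnegative. The minimizers are the points where all the brackets vanish, and this condition does not involve $q$. □

The second lemma enforces linear constraints by a correction that can be controlled at every point. Its weights are a truncated version of those of Lewis [7].

**Lemma 4.3.** *Let $\mathcal E\subset L^2(\nu)$ be a subspace of dimension $D\ge1$, and let $K>0$. There are $\omega:\Omega\to(0,1]$ with $\nu(\omega<1)\le D/K$, and functions $\psi_T$ with $\|\psi_T\|^2\le K$, such that for every $\xi\in L^2(\nu)$ the function*
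$$T\mapsto\omega(T)\xi(T)-\langle\xi,\psi_T\rangle$$
*is orthogonal to $\mathcal E$.*

*Proof.* Let the coordinates of $\phi:\Omega\to\mathbb R^D$ form a basis of $\mathcal E$, and put $\Sigma_\omega=\mathbb E_\nu(\omega\phi\phi^\top)$. Consider
$$\ln\det\Sigma_\omega+K\,\mathbb E_\nu(1/\omega),\qquad\omega\in(0,1]^\Omega.$$
With $s=\min\omega$, this is at least a constant plus $D\ln s+K/(s\,\#\Omega)$, which tends to $+\infty$ as $s\to0$. So there is a minimizer $\omega$.

Put $\ell=\phi^\top\Sigma_\omega^{-1}\phi$. Differentiating in $\omega(T)$ gives $\omega^2\ell\le K$ everywhere, with equality where $\omega<1$. On the latter set $\omega\ell\ge K$. Since $\mathbb E_\nu(\omega\ell)=D$, we obtain $\nu(\omega<1)\le D/K$.

Define
$$\psi_T(T')=\omega(T)\,\omega(T')\,\phi(T)^\top\Sigma_\omega^{-1}\phi(T').$$
As $\omega^2\le\omega$, we have $\|\psi_T\|^2\le\omega(T)^2\ell(T)\le K$. Finally, the mean over $T$ of $\phi(T)\langle\xi,\psi_T\rangle$ is $\Sigma_\omega\Sigma_\omega^{-1}\mathbb E_\nu(\omega\xi\phi)=\mathbb E_\nu(\omega\xi\phi)$. This is the required orthogonality. □

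We also recall a moment inequality.

**Theorem** (Hypercontractivity, see [11, Chapter 10]). *Let $X$ be a polynomial of degree at most $r$ in independent Bernoulli variables of parameter $t\in(0,1)$. For $j\ge2$, one has $\mathbb E|X|^j\le B\,(\mathbb EX^2)^{j/2}$, where $B$ depends only on $j,r,t$.*

The use of nearly uncorrelated planted laws in Step 2 below comes from statistical query lower bounds. These were applied to convex relaxations, under bounds on range and accuracy, in [2].

*Proof of Theorem 4.1.* Put $\kappa=\varepsilon/4$. Choose $t,t',\beta$ and an integer $r\ge2$ with
$$\max(0,c-\kappa)<t<t'<c,\qquad t'/c<\beta<1,\qquad\beta^r\le\kappa.$$
All estimates as $d\to\infty$ are uniform in $n,u,C,\mathcal J$ and $H$.

*Step 1: the reference law.* Let $\Omega$ be the set of $r$-element subsets of $[d]$, and put
$$a=\frac u{\beta d}<b=\frac{cu}{t'd},\qquad P_T=P(T,a,b),\qquad F_T=J_{P_T}.$$
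Let $v=H(\operatorname{argmin}\sum_TF_T)$ and $U=\{k:v_k>a\}$. Under $P_T$, the allocation $v$ is ruined unless $T\subset U$. Since $\#U\le\beta d$,
$$\nu(T\subset U)\le\beta^r\le\kappa.\tag{4.1}$$
Take $\zeta$ from Lemma 4.2. Apply Lemma 4.3 with $K=d^{2-\gamma/2}$ to the space $\mathcal E$ spanned by the constant $1$ and the coordinates of $\zeta$. Then $\nu(\omega<1)\le2d^{-\gamma/2}$.

*Step 2: a hidden set of lines.* Let $A\subset[d]$ contain each line independently with probability $t$. Put
$$f_A(T)=t^{1-r}\mathbf 1_{\{T\subset A\}}+(1-t)^{1-r}\mathbf 1_{\{T\cap A=\emptyset\}},\qquad\xi_A=f_A-1.$$
The variable $\xi_A(T)$ is bounded uniformly in $d$. It has mean zero, even conditionally on whether any one given line belongs to $A$. Hence $\xi_A(T)$ and $\xi_A(T')$ are uncorrelated if $\#(T\cap T')\le1$.

For fixed $T$, the remaining sets $T'$ have $\nu$-measure at most $\binom r2^2/\binom d2$. Using $2|\psi(T)\psi(T')|\le\psi(T)^2+\psi(T')^2$, we get
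$$\mathbb E\langle\xi_A,\psi\rangle^2\le O(d^{-2})\,\|\psi\|^2\qquad\text{for all }\psi\in L^2(\nu).$$
Thus $X_T=\langle\xi_A,\psi_T\rangle$ satisfies $\mathbb EX_T^2=O(d^{-\gamma/2})$. It is a polynomial of degree at most $r$ in the variables $\mathbf 1_{\{k\in A\}}$. Hypercontractivity with $j>4r/\gamma$ and a union bound give
$$\mathbb P\big(\max_T|X_T|>\kappa\big)=O(d^{\,r-j\gamma/4})\longrightarrow0.$$

The function $\bar q_A=1+(1-2\kappa)\omega\xi_A$ is nonnegative, and $\mathbb E\,\bar q_A(T)=1$ for each $T$. By (4.1) and Markov's inequality, $\mathbb E_\nu(\bar q_A\mathbf 1_{\{T\subset U\}})\le2\kappa$ with probability at least $1/2$. Also $\#A/d\to t$ and $\nu(T\subset A)\to t^r$ in probability. For large $d$ we may therefore fix $A$ such that
$$\begin{gathered}\max_T|X_T|\le\kappa,\qquad\mathbb E_\nu(\bar q_A\mathbf 1_{\{T\subset U\}})\le2\kappa,\\ \#A\le t'd,\qquad\nu(T\subset A,\ \omega(T)=1)\ge(1-\kappa)t^r.\end{gathered}\tag{4.2}$$

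*Step 3: the bad law.* Define
$$q(T)=1+(1-2\kappa)\big(\omega(T)\xi_A(T)-X_T\big).$$
Since $\omega\xi_A\ge-1$, we have $q\ge\kappa>0$. By Lemma 4.3, $q-1$ is orthogonal to $\mathcal E$, so $\mathbb E_\nu q=1$ and $\mathbb E_\nu(q\zeta)=0$. Hence
$$P=\sum_T\nu(T)q(T)P_T$$
belongs to $\mathcal P$, and Lemma 4.2 gives $H(\operatorname{argmin}J_P)=v$. From $q\le\bar q_A+\kappa$ and (4.2),
$$R_P(v)\ge1-\mathbb E_\nu(q\,\mathbf 1_{\{T\subset U\}})\ge1-3\kappa.$$

Now give capital $b$ to each line of $A$. This costs at most $cu$ and avoids ruin whenever $T\subset A$. Where $\omega=1$ we have $q\ge(1-2\kappa)f_A$. By (4.2),
$$1-R_P^\star(cu)\ge(1-2\kappa)\,t^{1-r}(1-\kappa)\,t^r\ge t-3\kappa\ge c-\varepsilon.\qquad\square$$

## 5. Application to risk indicators

The schemes used for the upper bound in Theorem 3.1 are too large for practical use. We now compare indicators defined on $\mathcal U_u$ with the optimal ratio.

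For $v\in\mathcal U_u$ and $w\in\mathcal U_{cu}$, let $Q=\{k:\ v_k>0,\ w_k\le v_k\}$. Outside $Q$ we have $v_k=0$ or $v_k<w_k$, so $v([d]\setminus Q)<cu$. Therefore
$$v(Q)>(1-c)u\quad\text{and}\quad Q\ne\emptyset.\tag{5.1}$$

### 5.1. The indicator $I$

**Proposition 5.1.** *For all penalties as in (1.1) and all $0<c\le1$, the indicator $I$ has ratio $\rho_c\ge1+n(d-1)$. Equality holds if $g_k(x)=-x$ for all $k$.*

*Proof.* The functions $G_k(t)=g_k(-t)$, $t\ge0$, are convex, nondecreasing and $C^1$. Fix $\varepsilon>0$. After relabelling the lines, there are $a>u$ and $0<\delta\le cu/d$ such that
$$G_k'(\delta)\le(1+\varepsilon)\,G_1'(a-u)\quad\text{for all }k.\tag{5.2}$$
Indeed, if $\max_kG_k'(0)>0$, let line $1$ attain this maximum and take $\delta$ small. If the maximum is $0$ and some $G_k$ is not identically zero, call that line $1$, and take $a$ large and $\delta$ small. If all the $G_k$ vanish, (5.2) is trivial.

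Put $\alpha=1/(1+\varepsilon+n(d-1))$ and consider the following law in $\mathcal P$. With probability $(1+\varepsilon)\alpha$, draw $\mathcal Y$ from $P(\{1\},a,a+1)$. For each $k\ge2$, with probability $n\alpha$, let $-Y_1^k\in(0,\delta)$ and let all other entries of $\mathcal Y$ exceed $\delta$. Then $Z_i>0$ always. By convexity and (5.2), for $v\in\mathcal U_u$,
$$I(v)-I(u,0,\dots,0)\ge n\alpha\Big((1+\varepsilon)G_1'(a-u)(u-v_1)-\sum_{k\ge2}G_k'(\delta)v_k\Big)\ge0.$$
So $(u,0,\dots,0)$ is a minimizer, and its ruin probability is $1$. That of $(0,\delta,\dots,\delta)$ is $(1+\varepsilon)\alpha$. Letting $\varepsilon\to0$ proves the lower bound.

Now let $g_k(x)=-x$, let $P\in\mathcal P$, and let $v$ minimize $I$. Put
$$b_k=\sum_i\mathbb P(-Y_i^k>v_k,\ Z_i>-u).$$
Given $w\in\mathcal U_{cu}$, choose $k\in Q$. Moving capital from line $k$ to line $l$ changes $I$ at the rate $b_k-b_l$. Hence
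$$b_l\le b_k\le n\,\mathbb P(M_k>v_k)\le nR(w)\quad\text{for all }l.$$
On the event $E=\{M_k>v_k\}\cup\{\exists i:Z_i\le-u\}$, the allocation $w$ is almost surely ruined. Thus
$$R(v)\le\mathbb P(E)+\sum_{l\ne k}b_l\le\big(1+n(d-1)\big)R(w).\qquad\square$$

By (2.2), for $n=1$ and $c>1-1/d$ no convex scheme has a smaller ratio than $I$ with $g_k(x)=-x$. On the other hand, the ratio of this indicator does not decrease with $c$.

### 5.2. A logarithmic indicator

For $\tau>0$, consider the convex indicator
$$L_\tau(v)=\mathbb E\Big(\max_k\ \ln\frac{M_k+\tau u}{v_k+\tau u}\Big)_+,\qquad v\in\mathcal U_u.$$

**Proposition 5.2.** *Assume that $\mathcal Y$ has a density and that $L_\tau$ is finite. Every minimizer $v$ of $L_\tau$ satisfies*
$$R(v)\le\frac{1+d\tau}{1-c+\tau}\,R^\star(cu)\qquad\text{for all }0<c\le1.$$
*In particular, $L_{1/d}$ has ratio $\rho_c\le2/(1-\theta_d(c))$ for all $c$ and $n$.*

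*Proof.* Let $E_k$ be the event that $M_k>v_k$ and that line $k$ alone attains the maximum in $L_\tau(v)$. Since $\mathcal Y$ has a density, these events partition the ruin event up to a null set. Also $M_k\ne v_k$ almost surely if $v_k>0$.

The integrand is Lipschitz in $v$, uniformly in $\mathcal Y$, so we may differentiate under the expectation. If $v_k>0$, moving capital from $k$ to $l$ changes $L_\tau$ at the rate
$$\frac{\mathbb P(E_k)}{v_k+\tau u}-\frac{\mathbb P(E_l)}{v_l+\tau u},$$
which must be nonnegative. So there is $\lambda\ge0$ with $\mathbb P(E_k)\le\lambda(v_k+\tau u)$ for all $k$, with equality if $v_k>0$. Summing gives $R(v)\le\lambda u(1+d\tau)$.

An allocation $w\in\mathcal U_{cu}$ is ruined on $E_k$ for every $k\in Q$. By (5.1),
$$R(w)\ge\lambda\sum_{k\in Q}(v_k+\tau u)\ge\lambda u(1-c+\tau).$$
This proves the inequality. The last assertion follows from (2.2). □

**Remark 5.** For $c<1$ the bound tends to $1/(1-c)$ as $\tau\to0$. This recovers the constant of [14] with an allocation that does not depend on $c$. It also shows that the ratio in Theorem 4.1 is asymptotically sharp.

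**Remark 6.** The same proof applies to $\mathbb E\max_k(M_k-v_k)_+$, the undistorted worst-line criterion of [6]. There $\mathbb P(E_k)\le\lambda$, with equality if $v_k>0$, so the ratio is at most $d$. This criterion is therefore optimal for every $n$ when $c>1-1/d$. We do not know whether indicators on $\mathcal U_u$, without auxiliary variables, reach every step of Theorem 3.1.

As an illustration, take $d=10$, $n=12$ and $c=3/4$. The last row uses $5/7\in V_{10}$.

| indicator | ratio |
|---|---|
| $I$, any penalties | at least $109$ |
| $L_{0.01}$ | at most $4.24$ |
| any convex scheme | at least $3.5$ |

### 5.3. A sequential algorithm

For small $\tau$, the minimizer of $L_\tau$ gives each line a share of the capital close to its share of the ruins. The following urn imposes this proportion on the observations. Like the algorithms of [8], it moves only after a failure.

**Algorithm 1**

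Initialization: $b_1=\dots=b_d=1$.

Update: for $j=1,\dots,N$, use the allocation $v^j=ub/|b|$ and observe $y^j$. If $y^j$ ruins $v^j$, add $1$ to $b_k$ for the first line $k$ with $M_k(y^j)>v_k^j$.

Output: $v^1,\dots,v^N$.

**Proposition 5.3.** *Let $y^1,\dots,y^N$ be arbitrary, and let $0<c<1$ and $w\in\mathcal U_{cu}$. If the algorithm is ruined $D$ times and $w$ is ruined $D_w$ times, then*
$$D\le\frac{D_w+cd}{1-c}.$$
*In particular, for independent copies of an arbitrary $\mathcal Y$,*
$$\frac1N\sum_{j=1}^N\mathbb E\,R(v^j)\le\frac{R^\star(cu)+cd/N}{1-c}.$$

*Proof.* Consider a step at which $b_k$ is increased although $w$ is not ruined. Just before the increase,
$$\frac{ub_k}{d+D}\le v_k^j<M_k(y^j)\le w_k.$$
The values of $b_k$ at these steps are distinct positive integers, so there are at most $w_k(d+D)/u$ such steps. Summing over $k$ gives $D-D_w\le c(d+D)$. For the second claim, take $w$ optimal and take expectations. □

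**Remark 7.** No deterministic sequential rule guarantees $D\le\rho D_w+o(N)$ with $\rho<1/(1-\theta_d(c))$. Take $\pi,q$ from Lemma 2.1 with $\theta=\theta_d(c)$, and put $\delta=(c-\theta)u/d$. At each step some line has $\pi_k>0$ and $v_k^j\le\pi_ku$. Let this line alone lose $\pi_ku+\delta$, so that $D=N$. Averaging over $q$, some set $S$ with $\pi(S)=\theta$ contains the chosen line at least $\theta N$ times. Giving $\pi_ku+\delta$ to each $k\in S$ costs at most $cu$ and yields $D_w\le(1-\theta)N$.
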